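\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\cS{\mathcal{S}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\cL{\mathcal{L}}
\def\cG{\mathcal{G}}
\def\cD{\mathcal{D}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Qm}{Q_{\min}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Variable-length codes for strongly connected unifilar channels with feedback: optimal expected length to within a constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anastasopoulos and Wu extended Burnashev's straight-line upper bound on the error exponent to ergodic unifilar channels with a strictly positive kernel, and conjectured that it can be attained.
We consider any finite, strongly connected unifilar channel with known initial state and feedback capacity $C>0$. The kernel may have zeros.
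With noiseless feedback and common randomness, we show that the least expected time needed to send one of $M$ messages with error probability $\epsilon$ is
\[
(1-\epsilon)\left[\frac{\log M}{C}+\frac{\log(\log M+1/\epsilon)}{\Gamma}\right]+O(1),
\]
where the remainder is bounded uniformly in $M$ and $\epsilon$.
The parameter $\Gamma$ is either infinite or the value of a finite linear program.
It follows that the reliability function equals $\Gamma(1-R/C)$ for $0<R<C$, and that when $\Gamma=\infty$ error-free transmission takes $(\log M)/C+O(1)$ channel uses on average.
For a family of symmetric binary channels we obtain $\Gamma$ in closed form.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When the channel output is fed back and the receiver may choose when to stop, the basic measure of a code is its expected decoding time. Results on this quantity differ in the channels they cover and in their precision. An error exponent fixes the optimal time to first order, while non-asymptotic bounds address the remaining terms.

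For discrete memoryless channels (DMCs), Burnashev~\cite{Bu76} found the exponent $C_1(1-R/C)$, where $C_1$ is the largest divergence between two rows of the kernel. Yamamoto and Itoh~\cite{YaIt79} attained it by alternating communication and confirmation phases, and Berlin et al.~\cite{Be09} gave a converse with the same two phases. Polyanskiy, Poor and Verd\'u~\cite{PPV11} treated a fixed error probability and left a logarithmic gap. Yavas and Tan~\cite{YaTa} improved their achievability bound, and Yavas~\cite{Ya26a} sharpened it further for binary-input symmetric channels. Recently Yavas~\cite{Ya26b} proved a converse that determines the largest $\log M$ at expected length $\ell$ up to $o(\max\{\log \ell,\log(1/\epsilon)\})$, for DMCs with $0<C_1<\infty$.

Less is known for channels with memory. Como, Y\"uksel and Tatikonda~\cite{CYT09} found the exponent of Markov channels whose state is seen by both terminals. In a unifilar channel only the transmitter can track the state. For such channels, assuming a positive kernel and ergodic behavior, Anastasopoulos and Wu~\cite{AW1} derived the upper bound $C_1(1-R/C)$ with a multi-letter constant $C_1$, and bounded $C_1$ through a Markov decision process (MDP) on pairs of states. In~\cite{AW2} they proposed a scheme and conjectured that it meets the bound. Heidari, Anastasopoulos and Pradhan~\cite{HAP22} later gave multi-letter upper bounds for general state processes.

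In this work we replace the upper bound of~\cite{AW1} by a two-sided estimate of the optimal expected length, accurate to an additive constant for every message size and error probability. It holds for every strongly connected unifilar channel of positive capacity, with common randomness allowed as in~\cite{AW1}. Strong connectivity is the condition under which the capacity formula was derived in~\cite{PCVW08}. We need neither a positive kernel nor a condition that the channel forgets its past. As consequences, the line $C_1(1-R/C)$ of~\cite{AW1} is attained on strongly connected positive channels, by a scheme different from that of~\cite{AW2}, and $C_1$ is the value of a linear program.

Two ideas make constant accuracy possible in the presence of memory. The first is a combinatorial property of strongly connected channels. It lets the terminals interrupt a codeword, test a candidate message and restore the channel state, although the receiver does not know that state. The second is to start the codewords at a randomly chosen level crossing of a long fictitious transmission. This avoids any ergodic analysis of the receiver's belief, which is the step left open in~\cite{AW2}.

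Several other ingredients are borrowed. The pair MDP is from~\cite{AW1}, and a linear program for the case of an observed state appears in~\cite{CYT09}. Information-density thresholds and stopping at time zero are from~\cite{PPV11}. Sequential confirmation followed by resumption of the codeword is used for DMCs in~\cite{YaTa}. Our converse splits time at a posterior threshold, as in~\cite{Be09}. Like~\cite{Ya26b}, but by a different argument, it obtains the $\log\log M$ term by penalizing decisions of intermediate reliability.

Section~\ref{sec:model} gives the model. Section~\ref{sec:bound} states the lemmas and the main theorem. Section~\ref{sec:Gamma} compares $\Gamma$ with the constants of~\cite{AW1}, Section~\ref{sec:example} treats examples, and Section~\ref{sec:conclusions} concludes. The proofs are in the appendices.

\section{Channel Model and preliminaries}
\label{sec:model}

The input $X_t$, output $Y_t$ and state $S_t$ take values in finite sets $\cX,\cY,\cS$. Given the past,
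\begin{equation}
Y_t\sim Q(\cdot|X_t,S_t),\qquad S_{t+1}=g(S_t,X_t,Y_t),
\end{equation}
and both terminals know $S_1=s_1$. Let $\Qm$ be the smallest nonzero entry of $Q$. Logarithms are natural. The letter $c$ denotes a positive constant that depends only on $(Q,g)$ and may change between occurrences, and $O(1)$ denotes a quantity bounded by such a constant.

For an output word $u$, possibly empty, write $s\xrightarrow{u}s'$ if some input word makes $u$ occur with positive probability from state $s$ and leaves the channel in state $s'$. We then say that $s$ \emph{can produce} $u$. Throughout, the channel is \emph{strongly connected}: for all $s,s'$ there is a word $u$ with $s\xrightarrow{u}s'$. Its feedback capacity~\cite{PCVW08} is
\begin{equation}\label{eq:cap}
C=\lim_{N\to\infty}\frac{I_N(s_1)}{N},\qquad
I_N(s)=\max_{p}\sum_{t=1}^N I(X_t,S_t;Y_t|Y^{t-1},S_1=s),
\end{equation}
where the maximum is over \emph{policies} $p=(p(x_t|s_t,y^{t-1}))_{t\le N}$. We assume $C>0$. A \emph{strategy} is a sequence $f$ of maps $f_t:\cY^{t-1}\to\cX$. Its output law from state $s$ is $P^f_s$, and we write $P^f=P^f_{s_1}$.

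The message $W$ is uniform on $\{1,\dots,M\}$, with $M\ge2$. A code consists of common randomness $V$ independent of $W$, encoders $X_t=e_t(W,Y^{t-1},V)$, a stopping time $T\ge 0$ of $\cF_t=\sigma(V,Y^t)$, and an $\cF_T$-measurable decision $\hat W$. Put $P_e=P(\hat W\ne W)$, $\overline R=(\log M)/\EE[T]$ and
\begin{equation}
\ell^*(M,\epsilon)=\inf\{\EE[T]:P_e\le\epsilon\}.
\end{equation}
The reliability function $E^*(R)$ is the supremum of $\liminf(-\log P_e)/\EE[T]$ over code sequences with $\EE[T]\to\infty$ and $\liminf\overline R\ge R$.

We use three standard facts.
\begin{itemize}
\item \emph{Ville's inequality.} A nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$.
\item \emph{Azuma's inequality.} If $U$ is a martingale with $U_0=0$ whose first $t$ increments are bounded by $b$, then $P(|U_t|\ge x)\le2e^{-x^2/(2tb^2)}$.
\item \emph{Steering.} In a finite controlled chain, a target that is reachable with positive probability from every state is reachable in bounded expected time. Fix a path to the target from each state, try to follow it, and start again after any deviation.
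\end{itemize}

\section{Optimal expected length}
\label{sec:bound}

The analysis runs as follows. Lemma~\ref{lem:cap} shows that the limit in~\eqref{eq:cap} is approached with bounded total error. Lemma~\ref{lem:words} is the combinatorial property mentioned above. Lemmas~\ref{lem:llr} and~\ref{lem:ref} bound the growth of likelihood ratios in the confirmation and communication phases, and yield the converse. Lemmas~\ref{lem:routine} and~\ref{lem:anchor} supply the two parts of the coding scheme. Theorem~\ref{th:main} combines them.

\begin{lemma}\label{lem:cap}
For all $N$ and $s$,
\begin{equation}\label{eq:minimax}
I_N(s)=\min_q\max_f D(P^f_s\|q),
\end{equation}
where $q$ ranges over distributions on $\cY^N$. Moreover $|I_N(s)-NC|\le\kappa$ for a constant $\kappa$ depending only on the channel.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:cap}.
\end{IEEEproof}

Call a tuple of states $(a_1,\dots,a_m)$ \emph{compatible} if a single word $u$ satisfies $s_1\xrightarrow{u}a_i$ for all $i$. These are the tuples that different messages can occupy at the same time. Two properties are immediate.
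\begin{itemize}
\item[(P1)] Any state may replace $s_1$ in the definition, since $u$ can be prefixed by a connecting word.
\item[(P2)] If $(a_i)$ is compatible and $a_i\xrightarrow{u}b_i$ for all $i$, then $(b_i)$ is compatible.
\end{itemize}
Let $\cK$ be the set of compatible pairs, and let
\[
r(s,s',x,x')=D\big(Q(\cdot|x,s)\,\|\,Q(\cdot|x',s')\big).
\]
Set $\Gamma=\infty$ if $r(s,s',x,x')=\infty$ for some $(s,s')\in\cK$ and some $x,x'$. Otherwise, let $\Gamma$ be the least $\gamma$ for which some $h:\cK\to\mathbb R$ satisfies
\begin{equation}\label{eq:LP}
\gamma+h(s,s')\ \ge\ \max_{x,x'}\Big\{r(s,s',x,x')+\sum_{y:Q(y|x,s)>0}Q(y|x,s)\,h\big(g(s,x,y),g(s',x',y)\big)\Big\}
\end{equation}
for all $(s,s')\in\cK$. Since $\cK$ is symmetric, we have a third property.
\begin{itemize}
\item[(P3)] If $\Gamma<\infty$ and $(s,s')\in\cK$, then $Q(\cdot|x,s)$ and $Q(\cdot|x',s')$ have the same support for all $x,x'$. By (P2) and induction, all members of a compatible tuple can then produce the same words.
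\end{itemize}
In particular, the arguments of $h$ in~\eqref{eq:LP} lie in $\cK$.

\begin{lemma}\label{lem:words}
(a) If $\Gamma<\infty$, then for any compatible tuples $(a_i)$ and $(b_i)$ of equal length there is a word $u$ with $a_i\xrightarrow{u}b_i$ for all $i$.

(b) If $\Gamma=\infty$, then for every $(s,s')\in\cK$ there is a word that $s$ can produce and that has probability zero from $s'$ under some input word.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:words}.
\end{IEEEproof}

The proof of (a) considers a largest set of states no two of which can be merged, a device familiar from the road coloring problem~\cite{Tr09}.

\begin{lemma}\label{lem:llr}
Suppose $\Gamma<\infty$. For strategies $f,f'$ let $\Lambda_t=\log\big(P^f(Y^t)/P^{f'}(Y^t)\big)$. There is a $P^f$-martingale $B$, with $B_0=0$ and increments bounded by $c$, such that
\begin{equation}\label{eq:llr}
\Lambda_t-\Lambda_k\le\Gamma(t-k)+B_t-B_k+c\qquad\text{for all }k\le t.
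\end{equation}
For a suitable pair $f,f'$ we also have $|\Lambda_t-\Gamma t-B_t|\le c$ for all $t$. Finally, $\Gamma\ge C$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:llr}.
\end{IEEEproof}

\begin{lemma}\label{lem:ref}
For every $N$ there is a distribution $q$ on $\cY^N$ with the following property. For each strategy $f$ there is a $P^f$-martingale $A$, with $A_0=0$ and $|A_t-A_{t-1}|\le c\log(t+1)$, such that $P^f$-almost surely
\begin{equation}
\log\frac{P^f(Y^t)}{q(Y^t)}\le Ct+A_t+c\qquad\text{for all }t\le N.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:ref}.
\end{IEEEproof}

Reference output laws are the usual tool in duality bounds on capacity~\cite{HSAP}. Here we also need control of the martingale increments, uniformly in $N$. We get it by letting $q$ restart at random times, as in universal coding of piecewise stationary sources~\cite{Wi96}.

We turn to achievability. Suppose both terminals know a compatible tuple $(a_0,\dots,a_m)$ with $m\le|\cS|$. The transmitter also knows an index $i$, called its \emph{role}, and the channel is in state $a_i$. A \emph{routine} assigns a strategy to every role and ends at a stopping time of the outputs.

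\begin{lemma}\label{lem:routine}
(a) (Transfer.) For every compatible $(b_0,\dots,b_m)$ there is a routine that, under each role $i$, has mean duration at most $c$ and ends in state $b_i$.

(b) (Test.) For every $\eta>0$ there is a routine that, under each role $i$, ends in the original state $a_i$, and whose outputs determine a verdict, accept or reject. Under role $0$ it accepts with some probability $\alpha\ge1/2$ and has mean duration at most $\alpha\eta/\Gamma+c$. Under any other role it accepts with probability at most $e^{-\eta}$ and has mean duration at most $c$. If $\Gamma=\infty$, it accepts exactly when the role is $0$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:routine}.
\end{IEEEproof}

Next, fix $N$ with $I_N(s_1)>0$ and a policy $p$ attaining $I_N(s_1)$. Let $P$ be the law of the resulting \emph{reference process}, and define
\[
\imath_t=\sum_{j=1}^t\log\frac{Q(Y_j|X_j,S_j)}{P(Y_j|Y^{j-1})},\qquad
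\imath^*_t=\max_{0\le j\le t}\imath_j,\qquad
\tau(\lambda)=\min\{t\le N:\imath_t\ge\lambda\},
\]
with $\min\emptyset=\infty$. Put $Z=\EE[\imath^*_N]$, so that $Z\ge\EE[\imath_N]=I_N(s_1)$. Draw a level $\lambda$ and a trajectory jointly from the probability measure
\[
d\tilde P=Z^{-1}\,1\{0<\lambda\le\imath^*_N\}\,d\lambda\,dP .
\]
With $\nu=\tau(\lambda)$, call $\omega=(\lambda,\nu,X^\nu,Y^\nu)$ the \emph{anchor}, and let
\[
\phi=\frac{e^{\imath_\nu-\lambda}}{P(S_{\nu+1}|Y^\nu)}.
\]
The denominator is the conditional probability $P(S_{t+1}|Y^t)$ of the reference process, evaluated at $t=\nu$.

\begin{lemma}\label{lem:anchor}
Under $\tilde P$, given $\omega$, the trajectory continues after time $\nu$ according to the policy $p$ and the channel. For every $d\ge0$,
\begin{equation}\label{eq:anchor}
\tilde\EE[\tau(\lambda+d)\wedge N-\nu]\le\frac{dN}{Z},\qquad
\tilde P\big(\tau(\lambda+d)=\infty\big)\le\frac dZ,\qquad
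\tilde\EE[\phi]\le|\cS||\cY|\frac NZ .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:anchor}.
\end{IEEEproof}

For large $N$, a process started at the anchor therefore gathers $d$ nats in mean time at most about $d/C$. The factor $\phi$ accounts for the overshoot and for the receiver's knowledge of the starting state. Its mean stays bounded.

We can now state the main result. Define
\begin{equation}
\Phi_M(\epsilon)=(1-\epsilon)\left[\frac{\log M}{C}+\frac{\log(\log M+1/\epsilon)}{\Gamma}\right].
\end{equation}
Here and below, terms divided by $\Gamma$ are omitted when $\Gamma=\infty$.

\begin{theorem}\label{th:main}
For every finite, strongly connected unifilar channel with known initial state and $C>0$, there is a constant $c$ such that codes with common randomness satisfy
\begin{equation}
\big|\ell^*(M,\epsilon)-\Phi_M(\epsilon)\big|\le c\qquad\text{for all }M\ge2,\ 0<\epsilon<1.
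\end{equation}
If $\Gamma=\infty$, this also holds for $\epsilon=0$. If $\Gamma<\infty$, then $\ell^*(M,0)=\infty$. For $\epsilon\le1/\log M$ the same statements hold without common randomness.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{corollary}\label{cor:exp}
Under the assumptions of Theorem~\ref{th:main}, $E^*(R)=\Gamma(1-R/C)$ for $0<R<C$. If $\Gamma<\infty$, every code with $P_e<1$ and $0<\EE[T]<\infty$ satisfies
\begin{equation}\label{eq:exp}
-\frac{\log P_e}{\EE[T]}\le\Gamma\Big(1-\frac{(1-P_e)\overline R}{C}\Big)+\frac{c}{\EE[T]}.
\end{equation}
\end{corollary}
\begin{IEEEproof}
Let $\Gamma<\infty$. Since $\epsilon\log(1/\epsilon)\le1$,
\begin{equation}\label{eq:Philow}
\Phi_M(\epsilon)\ge(1-\epsilon)\frac{\log M}{C}+\frac{\log(1/\epsilon)-1}{\Gamma},
\end{equation}
which gives~\eqref{eq:exp}. A sequence with a positive exponent has $P_e\to0$, so $E^*(R)\le\Gamma(1-R/C)$. For the reverse inequality take $M=\lceil e^{kR}\rceil$ and $\epsilon=e^{-k\Gamma(1-R/C)}$, for which $\Phi_M(\epsilon)/k\to1$. If $\Gamma=\infty$, use $\epsilon=0$ and delay the decision as needed.
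\end{IEEEproof}

\section{Evaluation of $\Gamma$}
\label{sec:Gamma}

The set $\cK$ is found by a graph search from $(s_1,s_1)$, which also decides whether $\Gamma$ is finite. If it is, \eqref{eq:LP} is a linear program with at most $|\cS|^2+1$ variables and $|\cS|^2|\cX|^2$ constraints.

Suppose now that $Q$ is positive. The constant $C_1$ of~\cite[Lemma~3]{AW1} is the largest rate at which, after a common history, the output law of one message can diverge from the mixture of the laws of the others. By convexity of divergence and~\eqref{eq:llr}, this rate is at most $\Gamma$. It equals $\Gamma$ if one message uses the strategy $f$ of Lemma~\ref{lem:llr} and all others use $f'$. Hence
\begin{equation}
C_1=\Gamma,
\end{equation}
and no MDP on beliefs is needed to evaluate it.

The computable bound on $C_1$ in~\cite{AW1}, denoted $\tilde C_1$ in~\cite{AW2}, maximizes the value of the pair MDP over all initial pairs. It equals $\Gamma$ when $\cK=\cS^2$, but in general it can exceed $\Gamma$ by any factor. To see this, take binary alphabets, $g(s,x,y)=s\oplus y$, and
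\[
Q(1|x,0)=\tfrac14+\mu x,\qquad Q(1|x,1)=\tfrac34-\mu x,\qquad 0<\mu<\tfrac14 .
\]
Only equal states are compatible, so $\Gamma\to0$ as $\mu\to0$. An unequal pair stays unequal and earns $\frac12\log3$ per step with $x=x'=0$, so $\tilde C_1\ge\frac12\log3$.

\section{Results for binary unifilar channels}
\label{sec:example}

The examples of~\cite{AW1} have binary alphabets and $g(s,x,y)=s\oplus x\oplus y$. In the symmetric family $\mathrm C(p_0,q_0)$, the output equals the state with probability $1-q_0$ if $x=s$, and with probability $p_0$ if $x\ne s$. Assume $0<p_0<1$, which makes the channel strongly connected.

The case $q_0=0$ is the chemical channel, and $p_0=1/2$ then gives the trapdoor channel. Here $Q(1|1,0)>0=Q(1|0,0)$, so $\Gamma=\infty$. The trapdoor channel has $C=\log\frac{1+\sqrt5}{2}$, and this rate is achievable without error~\cite{PCVW08}. Theorem~\ref{th:main} gives $\ell^*(M,\epsilon)=(1-\epsilon)(\log M)/C+O(1)$ for it, for all $0\le\epsilon<1$.

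If $0<q_0<1$, all four pairs are compatible. Use $(s\oplus x,\,s'\oplus x')$ as the action. The reward then depends on the pair only through its parity $s\oplus s'$, and the next parity is the parity of the action. Write $d(\cdot\|\cdot)$ for binary divergence. The best reward $r_{ij}$ for a move from parity $i$ to parity $j$ is
\begin{align*}
r_{00}&=0, & r_{01}&=\max\{d(1-q_0\|p_0),\,d(p_0\|1-q_0)\},\\
r_{10}&=\max\{d(1-q_0\|q_0),\,d(p_0\|1-p_0)\}, & r_{11}&=\max\{d(q_0\|p_0),\,d(p_0\|q_0)\}.
\end{align*}
Therefore
\begin{equation}
\Gamma=\max\Big\{r_{11},\ \frac{r_{01}+r_{10}}2\Big\}.
\end{equation}
Indeed, with this value of $\gamma$, \eqref{eq:LP} holds with equality when $h=0$ at parity $0$ and $h=\gamma-r_{01}$ at parity $1$. Appendix~\ref{app:llr} shows that equality forces $\gamma=\Gamma$. Table~\ref{t:G} compares the formula with the numerical values in~\cite{AW1}.

\begin{table}[h]
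\centering
\caption{Zero-rate exponents in bits per channel use}
\label{t:G}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Channel & $r_{01}$ & $r_{10}$ & $r_{11}$ & $\Gamma$ & numerical $C_1$ in~\cite{AW1}\\
\hline
C$(0.5,0.1)$ & 0.737 & 2.536 & 0.737 & 1.636 & 1.637\\
\hline
C$(0.9,0.1)$ & 0 & 2.536 & 2.536 & 2.536 & 2.536\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
\label{sec:conclusions}

For strongly connected unifilar channels of positive capacity, the two numbers $C$ and $\Gamma$ determine the optimal expected length to within a constant. This settles the reliability function and the zero-error variable-length capacity of the class. Our codes are random rather than explicit, and the constant has not been optimized. Channels that are not strongly connected, and channels whose state is hidden from the transmitter, are not covered.

\appendices

\section{Proof of Lemma~\ref{lem:cap}}\label{app:cap}

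Let $F$ be a random strategy. Since $(X_t,S_t)$ is a function of $(F,Y^{t-1})$,
\[
I(F;Y^N)=\sum_{t=1}^N I(X_t,S_t;Y_t|Y^{t-1}).
\]
Every policy is realized by some $F$: draw in advance an input for each $(t,s_t,y^{t-1})$. Conversely, given $F$, the policy $P(x_t|s_t,y^{t-1})$ reproduces the law of $(Y^t,S_t,X_t)$ for each $t$, by induction. So $I_N(s)$ is the capacity of the finite channel $f\mapsto P^f_s$. Equation~\eqref{eq:minimax} is the minimax formula for that capacity, a consequence of~\cite[Theorem~4.5.1]{Ga68}.

Let $q_{N,s}$ attain the minimum, and put $\bar q_N=|\cS|^{-1}\sum_sq_{N,s}$. Then
\begin{equation}\label{eq:qbar}
D(P^f_s\|\bar q_N)\le I_N(s)+\log|\cS|\qquad\text{for all }f,s.
\end{equation}
Write $\overline I_N=\max_sI_N(s)$ and $\underline I_N=\min_sI_N(s)$, with $I_0=0$. In~\eqref{eq:minimax} at length $N+k$, take the product of $q_{N,s}$ with either $\bar q_k$ or the uniform law. The chain rule gives
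\[
\overline I_{N+k}\le\overline I_N+\overline I_k+\log|\cS|,\qquad I_{N+k}(s)\le I_N(s)+k\log|\cY|.
\]

For lower bounds, fix any $q$ on $\cY^N$ for which the maximum in~\eqref{eq:minimax} is finite. At a stopping time $\theta\le N$, a strategy can be continued so that the divergence of the remaining outputs from $q(\cdot|Y^\theta)$ is at least $I_{N-\theta}(S_{\theta+1})$. With a deterministic $\theta$ and the best initial strategy, this shows that $\underline I_N$ is superadditive. If instead we steer from $s$ to $s'$, taking time $\theta'$, and put $\theta=\theta'\wedge N$, we get
\[
I_N(s)\ge\EE[I_{N-\theta}(s')]\ge I_N(s')-\EE[\theta']\log|\cY|.
\]
Thus $\overline I_N-\underline I_N\le c$. By Fekete's lemma, $\overline I_N/N$ and $\underline I_N/N$ have the common limit $C$, and $\underline I_N\le NC\le\overline I_N+\log|\cS|$. The claim follows.

\section{Proof of Lemma~\ref{lem:words}}\label{app:words}

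(a) Call $s,s'$ \emph{mergeable} if $s\xrightarrow{u}b$ and $s'\xrightarrow{u}b$ for some $u$ and $b$. If two states are not mergeable, neither are any two states reached from them by a common word.

Choose a compatible tuple $(a_1,\dots,a_k)$ of pairwise non-mergeable states with $k$ as large as possible. Its entries are distinct, so $1\le k\le|\cS|$. Suppose that some $(b,b')\in\cK$ is not mergeable. By (P1) there is a word $u$ with $a_1\xrightarrow{u}b$ and $a_1\xrightarrow{u}b'$. By (P3) there are states $a'_i$ with $a_i\xrightarrow{u}a'_i$ for $i\ge2$. The tuple $(b,b',a'_2,\dots,a'_k)$ is compatible by (P2), and its entries are pairwise non-mergeable. This contradicts the choice of $k$, so every compatible pair is mergeable.

Now take any compatible tuple. Merge two distinct entries while the others follow the same word, which (P3) allows, and let equal entries follow the same path. The result is compatible and has fewer distinct entries. Repeating this, we reach a constant tuple. By (P1), every compatible tuple is reachable from a constant one.

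(b) Let $\cL(s)$ be the set of words that $s$ can produce. Let $\cL^\circ(s)\subseteq\cL(s)$ consist of the words that have positive probability from $s$ under every input word. Write $s\prec s'$ if $\cL(s)\subseteq\cL^\circ(s')$. We must show that no compatible pair satisfies $s\prec s'$.

The relation is transitive. It is also irreflexive. Indeed, since $\Gamma=\infty$, there are $(b,b')\in\cK$ and $x,x',y$ with $Q(y|x,b)>0=Q(y|x',b')$. For any $s$, (P1) gives $u$ with $s\xrightarrow{u}b$ and $s\xrightarrow{u}b'$, and then $uy\in\cL(s)\setminus\cL^\circ(s)$.

The relation is preserved along common words: if $s\prec s'$, $s\xrightarrow{u}a$ and $s'\xrightarrow{u}a'$, then $a\prec a'$. To check this, let $v\in\cL(a)$, so that $uv\in\cL(s)\subseteq\cL^\circ(s')$. Using the inputs that lead from $s'$ to $a'$, followed by arbitrary inputs, we find $v\in\cL^\circ(a')$.

Take a longest chain $a_1\prec\dots\prec a_k$, where $1\le k\le|\cS|$. Suppose $(b,b')\in\cK$ and $b\prec b'$. Choose $u$ with $a_1\xrightarrow{u}b$ and $a_1\xrightarrow{u}b'$. As $u\in\cL(a_1)\subseteq\cL(a_i)$, there are states $a'_i$ with $a_i\xrightarrow{u}a'_i$ for $i\ge2$. Then $b\prec b'\prec a'_2\prec\dots\prec a'_k$ is a longer chain, a contradiction.

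\section{Proof of Lemma~\ref{lem:llr}}\label{app:llr}

Consider the MDP on $\cK$ with actions $(x,x')$, reward $r$ and the transitions appearing in~\eqref{eq:LP}. By Lemma~\ref{lem:words}(a), every state is reachable from every other. We recall the standard vanishing-discount argument (see~\cite{Pu94} for background).

The optimal $\beta$-discounted value $h_\beta$ lies between $0$ and $r_{\max}/(1-\beta)$, where $r_{\max}$ is the largest reward. Steering from $z$ to $z'$ in time $\theta$ gives
\[
h_\beta(z)\ge\EE[\beta^\theta]\,h_\beta(z')\ge h_\beta(z')-r_{\max}\EE[\theta].
\]
Fix $z_0\in\cK$. Along some sequence $\beta\uparrow1$ we thus have $h_\beta-h_\beta(z_0)\to h$ and $(1-\beta)h_\beta(z_0)\to\gamma_0$. Passing to the limit in the discounted Bellman equation shows that $(\gamma_0,h)$ satisfies~\eqref{eq:LP} with equality.

If $(\gamma,h')$ also satisfies~\eqref{eq:LP}, compare the two relations at a state maximizing $h-h'$, using the maximizing action for $h$. This gives $\gamma\ge\gamma_0$. Hence $\gamma_0=\Gamma$.

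Let $z_t\in\cK$ be the pair of states that $f$ and $f'$ reach after $Y^{t-1}$. Put $\psi_t=\Lambda_t-\Lambda_{t-1}+h(z_{t+1})$, which is bounded by $c$ in view of (P3). Under $P^f$,
\[
\EE[\psi_t|Y^{t-1}]\le\Gamma+h(z_t).
\]
Define $B_t-B_{t-1}=\psi_t-\EE[\psi_t|Y^{t-1}]$ and sum to obtain~\eqref{eq:llr}. If $f,f'$ play the maximizing action at $z_t$, the last display is an equality, which gives the two-sided bound.

Finally, taking $q=P^{f'}$ in~\eqref{eq:minimax} yields $I_N(s_1)\le N\Gamma+c$. So $C\le\Gamma$.

\section{Proof of Lemma~\ref{lem:ref}}\label{app:ref}

Generate a word of length $N$ as follows. Draw a word from $\bar q_N$ and emit it symbol by symbol. After $t\ge1$ symbols, with probability $(t+1)^{-2}$ and independently of the past, replace the part not yet emitted by a fresh draw from $\bar q_{N-t}$. Let $q$ be the law of the emitted word. Since $\prod_{t\ge1}(1-(t+1)^{-2})=1/2$,
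\[
q(\cdot|y^t)\ge\frac{\bar q_{N-t}(\cdot)}{2(t+1)^2}\qquad\text{whenever }0\le t<N,\ q(y^t)>0.
\]
For such $y^t$ define
\[
v_t(y^t,s)=\max_fD\big(P^f_s\,\|\,q(\cdot|y^t)\big)-(N-t)C,
\]
where $f$ has length $N-t$, and put $v_N=0$. Lemma~\ref{lem:cap} and~\eqref{eq:qbar} give
\begin{equation}\label{eq:v}
-\kappa\le v_t\le\kappa+\log(2|\cS|)+2\log(t+1).
\end{equation}

Fix $y^t$, $s$ and $x$. As $v_t$ is finite, $q(y|y^t)>0$ whenever $Q(y|x,s)>0$. For these $y$ put
\[
\psi(y)=\log\frac{Q(y|x,s)}{q(y|y^t)}+v_{t+1}\big(y^ty,g(s,x,y)\big).
\]
Apply the chain rule to the strategy that starts with $x$ and continues optimally. It gives
\begin{equation}\label{eq:psi}
\sum_yQ(y|x,s)\psi(y)\le C+v_t(y^t,s).
\end{equation}
Each $\psi(y)$ is at least $\log\Qm-\kappa$ and has weight at least $\Qm$ in this sum. By~\eqref{eq:v} and~\eqref{eq:psi}, it follows that $|\psi(y)|\le c\log(t+2)$.

Along the trajectory of a given strategy, let $A_{t+1}-A_t$ be $\psi(Y_{t+1})$ minus its conditional mean. Summing~\eqref{eq:psi} gives
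\[
\log\frac{P^f(Y^t)}{q(Y^t)}\le Ct+A_t+v_0(s_1)-v_t(Y^t,S_{t+1}),
\]
and $v_0-v_t\le2\kappa+\log(2|\cS|)$ by~\eqref{eq:v}.

\section{Proof of Lemma~\ref{lem:routine}}\label{app:routine}

During a routine, both terminals can compute from the outputs the state that each role would occupy.

\emph{Case $\Gamma=\infty$.} Call a role \emph{alive} if the outputs so far have positive probability under it. The true role is always alive, and the states of the alive roles are compatible by (P2).

A \emph{round} goes through all ordered pairs $(i,j)$ of distinct roles. If both are alive when their turn comes, take the word $u$ that Lemma~\ref{lem:words}(b) provides for their current states. For the next $|u|$ slots, role $i$ sends inputs under which $u$ is possible, role $j$ sends inputs under which it is impossible, and the other roles send a fixed symbol.

Fix one such word for each compatible pair, and let $L$ be their largest length. Rounds have bounded length. While a false role is alive, each round eliminates a role with conditional probability at least $\Qm^L$. So after mean time at most $c$ only the true role is alive. The receiver then knows the role and the state, and steering completes both (a) and (b).

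\emph{Case $\Gamma<\infty$.} By (P2) and (P3), the tuple of states is a controlled chain on the compatible tuples, and its possible transitions do not depend on the true role. By Lemma~\ref{lem:words}(a), one steering rule reaches $(b_i)$ in bounded mean time under every role. This proves (a).

For (b), first transfer to $(s_1,\dots,s_1)$. Then let role $0$ use $f$ and all other roles use $f'$, where $f,f'$ is the pair from Lemma~\ref{lem:llr}. Stop at the first time $\sigma$ at which $\Lambda_t\ge\eta$ (accept) or $\Lambda_t\le-\log2$ (reject). The tuple is still compatible, so we can transfer back to $(a_i)$. The two transfers take mean time at most $c$.

Under $P^f$, optional stopping gives $\Gamma\,\EE[\sigma\wedge t]\le\EE[\Lambda_{\sigma\wedge t}]+c$. The increments of $\Lambda$ are bounded by $\log(1/\Qm)$, so $\sigma$ is integrable and $\Gamma\,\EE[\sigma]\le\alpha\eta+c$. Ville's inequality for $e^{-\Lambda_t}$ gives $\alpha\ge1/2$.

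Under $P^{f'}$, Ville's inequality for $e^{\Lambda_t}$ bounds the acceptance probability by $e^{-\eta}$. Moreover,
\[
P^{f'}(\sigma>t)=\EE^f\big[e^{-\Lambda_t}1\{\sigma>t\}\big]\le e^{-\Gamma t/2}+2P^f(\Lambda_t<\Gamma t/2).
\]
The right side does not involve $\eta$, and it is summable in $t$ by Lemma~\ref{lem:llr} and Azuma's inequality. So $\sigma$ has mean at most $c$ under $P^{f'}$.

\section{Proof of Lemma~\ref{lem:anchor}}\label{app:anchor}

For $\lambda>0$, the density of $\tilde P$ is $Z^{-1}\sum_{t=1}^N1\{\tau(\lambda)=t\}$. The $t$-th indicator depends only on $(\lambda,X^t,Y^t)$, which proves the first claim.

For the three bounds, fix a trajectory and integrate over $\lambda\in(0,\imath^*_N]$. First,
\[
\tau(\lambda+d)\wedge N-\tau(\lambda)=\sum_{t=0}^{N-1}1\{\lambda\le\imath^*_t<\lambda+d\},
\]
and each term has integral at most $d$. Second, $\tau(\lambda+d)=\infty$ only for $\lambda\in(\imath^*_N-d,\imath^*_N]$. Third, $\tau(\lambda)=t$ implies $\lambda>\imath_{t-1}$, so
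\[
\int_0^{\imath^*_N}\phi\,d\lambda\le\sum_{t=1}^N\frac{e^{\imath_t-\imath_{t-1}}}{P(S_{t+1}|Y^t)}\le\sum_{t=1}^N\frac1{P(Y_t,S_{t+1}|Y^{t-1})}.
\]
Each term of the last sum has $P$-mean at most $|\cS||\cY|$. Taking expectations and dividing by $Z$ proves~\eqref{eq:anchor}.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Write $n=(\log M)/C$.

\subsection{Converse}

First take a code without common randomness and with $T\le N$. Each message $w$ is then a strategy, with output law $P_w$. In this subsection $P(y^t)=M^{-1}\sum_wP_w(y^t)$, and $\Pi_t(w)=P(W=w|Y^t)$. Put
\[
\pi=\Pi_T(W),\qquad\delta=1-\Pi_T(\hat W),\qquad\cG=\{\hat W=W\}.
\]
Then $P(\cG|\cF_T)=1-\delta$ and $\EE[\delta]=P_e$, and $\pi=1-\delta$ on $\cG$.

We work in the filtration $\sigma(W,Y^t)$. If $\Gamma<\infty$, let $\theta=T\wedge\min\{t:\Pi_t(W)\ge1/2\}$. If $\Gamma=\infty$, let $\theta=T$. In both cases $\Pi_\theta(W)\ge\pi/2$.

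\emph{Before $\theta$.} Take $q$ from Lemma~\ref{lem:ref}, and let $A$ be the martingale of the true message. Put $\zeta=\max_{0\le t\le N}\log(q(Y^t)/P(Y^t))\ge0$. The ratio $q(Y^t)/P(Y^t)$ is a supermartingale in the output filtration, so $\EE[\zeta]\le1$ by Ville's inequality. Bayes' rule gives
\begin{equation}\label{eq:phase1}
\log\frac{M\pi}2\le\log\frac{P_W(Y^\theta)}{P(Y^\theta)}\le C\theta+A_\theta+\zeta+c.
\end{equation}

\emph{After $\theta$.} Suppose $\Gamma<\infty$, and let $L_t=\log\big(\Pi_t(W)/(1-\Pi_t(W))\big)$. By (P3), $L_t$ is finite and its increments are at most $\log(1/\Qm)$. Since $L_0\le0$, we have $L_\theta\le\log(1/\Qm)$.

For $j\ne W$, let $\Lambda^j$ and $B^j$ be the processes of Lemma~\ref{lem:llr} for the strategies of $W$ and $j$. Put $\rho_j=\Pi_\theta(j)/(1-\Pi_\theta(W))$. By Bayes' rule, Jensen's inequality and~\eqref{eq:llr},
\begin{equation}\label{eq:phase2}
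L_T-L_\theta=-\log\sum_{j\ne W}\rho_je^{-(\Lambda^j_T-\Lambda^j_\theta)}\le\Gamma(T-\theta)+\bar B_T+c,
\end{equation}
where $\bar B_t=\sum_{j\ne W}\rho_j(B^j_t-B^j_{t\wedge\theta})$. The weights are known at time $\theta$, so $\bar B$ is a martingale with increments bounded by $c$.

\emph{Combining the phases.} Divide~\eqref{eq:phase1} by $C$ and~\eqref{eq:phase2} by $\Gamma\ge C$, and add. This gives
\begin{equation}\label{eq:path}
n+\frac1\Gamma\log\frac1\delta\le T+U_T+\xi\qquad\text{on }\cG,
\end{equation}
where
\[
U_t=\frac{A_{t\wedge\theta}}C+\frac{\bar B_t}\Gamma,\qquad\xi=\frac{2\log(1/\pi)+\zeta}C+c.
\]
We have $\EE[\xi1_\cG]\le c$, because $\EE[1_\cG\log(1/\pi)]=\EE[-(1-\delta)\log(1-\delta)]\le1$.

The martingale $U$ starts at zero, and its $t$-th increment is bounded by $c\log(t+1)$. Let $J=\max_{0\le t\le N}(|U_t|-t/2)\ge0$. By Azuma's inequality,
\[
\EE[J]\le\sum_{t=1}^N\EE\big[|U_t|1\{|U_t|>t/2\}\big]\le\sum_{t\ge1}2ct\log(t+1)\exp\Big(-\frac{t}{8c^2\log^2(t+1)}\Big),
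\]
which is a finite channel constant. Since $\EE[U_T]=0$,
\[
\EE[U_T1_\cG]=-\EE[U_T1_{\cG^c}]\le\tfrac12\EE[T\delta]+\EE[J].
\]
Taking the expectation of~\eqref{eq:path} over $\cG$ therefore yields
\begin{equation}\label{eq:c1}
\EE\Big[(1-\delta)\Big(n+\frac1\Gamma\log\frac1\delta\Big)\Big]\le\EE[T]-\tfrac12\EE[T\delta]+c.
\end{equation}

Inequality~\eqref{eq:path} also gives $n\le\frac32T+J+\xi$ on $\cG$. Multiplying by $\delta1_\cG$ and taking expectations, we get
\begin{equation}\label{eq:c2}
n\,\EE[\delta(1-\delta)]\le\tfrac32\EE[T\delta]+c.
\end{equation}
From~\eqref{eq:c1} and~\eqref{eq:c2},
\[
\EE[T]\ge\EE\Big[(1-\delta)\Big(n+\frac1\Gamma\log\frac1\delta+\frac{n\delta}3\Big)\Big]-c.
\]
Now $n\ge(\log M)/\Gamma$, and $x/3\ge\log(1+x)-\log3$ for $x\ge0$. With $x=\delta\log M$ we conclude that
\begin{equation}\label{eq:c3}
\EE[T]\ge\EE[\Phi_M(\delta)]-c.
\end{equation}

On $(0,1]$ the function $\log(\log M+1/\delta)$ is positive and decreasing. It is convex, since its second derivative is $\delta^{-2}-(\delta+1/\log M)^{-2}>0$. So $\Phi_M$ is a product of two nonnegative, nonincreasing convex functions, and is itself nonincreasing and convex.

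For a general code with $P_e\le\epsilon$ and $\EE[T]<\infty$, force a decision at time $N$ and apply~\eqref{eq:c3} for each value of $V$. Jensen's inequality gives
\[
\EE[T]\ge\Phi_M\big(\min\{1,\epsilon+P(T>N)\}\big)-c.
\]
Letting $N\to\infty$ proves the lower bound. If $\Gamma<\infty$, then $\Phi_M(\epsilon)\to\infty$ as $\epsilon\downarrow0$, so $\ell^*(M,0)=\infty$.

\subsection{Achievability}

Fix $\eta>0$ and a large $N$, and use the reference process of Lemma~\ref{lem:anchor}. The code makes repeated \emph{attempts}. Each starts in state $s_1$, uses fresh common randomness, and has the following steps.

\begin{enumerate}
\item Draw an anchor $\omega$ from $\tilde P$, and transfer the channel to its state $S_{\nu+1}$. The outputs $Y^\nu$ of the anchor serve as a fictitious past.

\item For each message $w$, draw a table of inputs indexed by $(t,s,y^{t-1})$, $\nu<t\le N$. All entries are independent, with laws $p(\cdot|s,y^{t-1})$.

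\item Number the \emph{data slots} $t=\nu+1,\dots,N$, and let $Y_t$ be the output in data slot $t$. Put $S^w_{\nu+1}=S_{\nu+1}$. Let $X^w_t$ be the entry of table $w$ at $(t,S^w_t,Y^{t-1})$, and let $S^w_{t+1}=g(S^w_t,X^w_t,Y_t)$. The transmitter sends $X^W_t$. Both terminals compute the scores
\[
\imath^w_t=\imath_\nu+\sum_{j=\nu+1}^t\log\frac{Q(Y_j|X^w_j,S^w_j)}{P(Y_j|Y^{j-1})}\in[-\infty,\infty).
\]

\item For $k=0,1,\dots$, message $w$ \emph{earns test $k$} at the first $t\in[\nu,N]$ with $\imath^w_t\ge\lambda+\log M+k$. The tests earned at time $t$ are run before the next data slot, in order of $w$ and then $k$. Let $\cD_t$ be the set of states reachable from $S_{\nu+1}$ by the word $Y_{\nu+1}^t$. A test of $w$ is the routine of Lemma~\ref{lem:routine}(b), with $a_0=S^w_{t+1}$ and with $a_1,\dots,a_m$ listing $\cD_t$. The transmitter takes role $0$ if $W=w$, and otherwise the role $i\ge1$ of its current state. On acceptance, the receiver stops and declares $w$.

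\item If no test accepts, the attempt \emph{fails}. A transfer with one role for each state of $\cD_N$ returns the channel to $s_1$.
\end{enumerate}
The tuple in step 4 is compatible, because a finite score implies $S^w_{t+1}\in\cD_t$.

Fix the value of $W$. Realize the channel with independent noise variables for data slots and for routines. Every test restores the state, so the data trajectory does not depend on the tests, and we may define it up to time $N$ even if the attempt ends earlier. By Lemma~\ref{lem:anchor}, the anchor together with the trajectory of the true message has law $\tilde P$. Conditionally on the anchor, the tables, this entire trajectory and all earlier routines, each test has the properties in Lemma~\ref{lem:routine}(b).

\emph{Tests of wrong messages.} Let $w\ne W$, and condition on $\omega$ and on table $w$. The policy depends on the past only through the state and the outputs. So the data outputs have the reference law $P(\cdot|Y^\nu,S_{\nu+1})$, and
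\[
H_t=\frac{\prod_{j=\nu+1}^tQ(Y_j|X^w_j,S^w_j)}{P(Y_{\nu+1}^t|Y^\nu,S_{\nu+1})}
\]
is a nonnegative supermartingale with $H_\nu=1$. Since
\[
P(Y_{\nu+1}^t|Y^\nu)\ge P(S_{\nu+1}|Y^\nu)\,P(Y_{\nu+1}^t|Y^\nu,S_{\nu+1}),
\]
we have $e^{\imath^w_t-\lambda}\le\phi H_t$. By Ville's inequality, $w$ earns test $k$ with probability at most $\phi e^{-k}/M$. Summing over $w$ and $k$, the mean number of wrong tests is at most $2\tilde\EE[\phi]$. Each has mean duration at most $c$ and accepts with probability at most $e^{-\eta}$.

\emph{Data slots.} Imagine that all earned tests are run, even after an acceptance. Let $G$ be the number of rejections of the true message before its first acceptance. If its earned tests run out, continue the sequence of verdicts with independent fair coins. Given the data trajectory and the anchor, $G\ge k$ has probability at most $2^{-k}$. So $G$ is conditionally stochastically dominated by an independent geometric variable of mean $1$.

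The attempt uses at most $\tau(\lambda+\log M+G)\wedge N-\nu$ data slots, and it can fail only if $\tau(\lambda+\log M+G)=\infty$. Both bounds are monotone in $G$. By~\eqref{eq:anchor}, the mean number of data slots is at most $(\log M+1)N/Z$, and the failure probability is at most $P_{\rm f}=(\log M+1)/Z$.

\emph{Tests of the true message.} At most $G+1$ of these are performed, so their mean number is at most $2$. At most one performed test accepts, so the sum of their conditional acceptance probabilities has mean at most $1$. By Lemma~\ref{lem:routine}(b), their total mean duration is at most $\eta/\Gamma+c$.

\emph{Totals.} Given $W$, the attempts are independent and identically distributed. Including the two transfers, we obtain
\[
\EE[T]\le\frac{(\log M+1)N/Z+\eta/\Gamma+c\,(1+N/Z)}{1-P_{\rm f}},\qquad
P_e\le\frac{2|\cS||\cY|(N/Z)\,e^{-\eta}}{1-P_{\rm f}}.
\]
As $N\to\infty$ we have $P_{\rm f}\to0$ and $\limsup N/Z\le1/C$. Choose $N$ large, depending on $M$ and $\eta$. Then $\EE[T]\le n+\eta/\Gamma+c$ and $P_e\le c_1e^{-\eta}$, for a channel constant $c_1>1$. Taking $\eta=\log(c_1/\epsilon')$, we get for every $\epsilon'\in(0,1)$ a code with
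\begin{equation}\label{eq:ach}
P_e\le\epsilon',\qquad\EE[T]\le n+\frac1\Gamma\log\frac1{\epsilon'}+c.
\end{equation}

If $\Gamma=\infty$, this code makes no errors. Stopping at time zero with probability $\epsilon$ then gives mean length at most $\Phi_M(\epsilon)+c$.

If $\Gamma<\infty$, take $\epsilon'=(\log M+1/\epsilon)^{-1}<\epsilon$ and put $\Theta=n+\Gamma^{-1}\log(1/\epsilon')$. Stop at time zero with probability $\epsilon-\epsilon'$, and otherwise use the code in~\eqref{eq:ach}. The error probability is at most $\epsilon$. The mean length is at most
\[
(1-\epsilon+\epsilon')\Theta+c=\Phi_M(\epsilon)+\epsilon'\Theta+c,
\]
and $\epsilon'\Theta\le1/C+1/\Gamma$.

\subsection{Removing the common randomness}

Let $\epsilon\le1/\log M$. If $\Gamma=\infty$, then $\Phi_M(\epsilon)\ge n-1/C$. Almost every value of $V$ in~\eqref{eq:ach} gives a zero-error code, and one of these has mean length at most $n+c$.

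If $\Gamma<\infty$, put $\epsilon'=\epsilon/\rho_0$, where $\rho_0\ge\max\{1,2/C\}$ is chosen below. Then $n\epsilon'\le1/2$. By averaging in~\eqref{eq:ach}, some value of $V$ gives a code with mean length $\ell$ and error probability $\rho\epsilon'$ such that
\[
\ell+\rho\le n+\frac1\Gamma\log\frac1{\epsilon'}+c.
\]
The converse and~\eqref{eq:Philow} give $\rho>0$ and
\[
\ell\ge n-\frac\rho2+\frac1\Gamma\log\frac1{\rho\epsilon'}-c.
\]
Hence $\rho/2-(\log\rho)/\Gamma\le c$, with $c$ independent of $\rho_0$. So $\rho$ is bounded by a channel constant, and we take $\rho_0$ to be a channel constant at least as large. The code then has error probability at most $\epsilon$, and~\eqref{eq:Philow} gives $\ell\le\Phi_M(\epsilon)+c$. This completes the proof.

\end{document}
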